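\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\QD}{\mathcal{Q}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Online Learning: The Triplex Inequality by Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Triplex Inequality of Rakhlin, Sridharan and Tewari, which bounds the value of an online learning game with a general performance measure. Instead of splitting the game into three games, we subtract from its conditional value that of a deterministic game played with mixed strategies. The difference obeys a one-line recursion, from which the inequality follows. The same line gives a lower bound of the same form, as well as the high-probability version. The proof applies whenever the minimax exchange quoted in the original argument is valid. We show that this exchange is indispensable, and prove it directly for bounded lower semicontinuous performance measures.
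\end{abstract}

\section{Introduction}

In \cite{RST11}, Rakhlin, Sridharan and Tewari brought $\Phi$-regret, approachability, calibration and several other problems into one framework. Their main theorem, the Triplex Inequality, bounds the value of the game by three terms. Two of them measure how far a random play deviates from its mean. The remaining one is the value of a game in which the adversary reveals each mixed strategy before the learner responds.

The original proof builds on the duality approach of Abernethy et al.\ \cite{AABR09} and has four stages. It exchanges all $T$ pairs of infima and suprema by quoting the minimax theorem, bounds the payoff by a sum of three parts, separates those parts through the nested operators, and finally removes the random draws from the middle part. We know of no shorter proof in the literature. A recent variant due to Bullins et al.\ \cite[Proposition 4]{BGMM26} also exchanges and then splits, taking the exchange as an assumption.

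We treat the theorem as a perturbation bound. Let $v_t$ be the conditional value of the learning game after $t$ rounds, and $w_t$ that of the game with revealed strategies. The values of two games differ by no more than their payoffs do, so
\[
v_{t-1}-w_{t-1}\ \le\ \sup_{p_t,q_t}\ \E_{f_t\sim q_t,\,x_t\sim p_t}\,[\,v_t-w_t\,].
\]
After $T$ steps only the difference of the terminal payoffs is left, and a triangle inequality finishes the proof. This point of view has three uses.
\begin{itemize}
\item It shortens the argument. The recursion follows a single quantity, and the middle term has its final form from the start.
\item It is symmetric in the two games. Hence the middle term also bounds the value from \emph{below}, up to the same sequential complexities. To our knowledge this has not been stated before.
\item It does not depend on the form of either payoff. The three versions of the inequality that are proved separately in \cite{RST11} become instances of one lemma.
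\end{itemize}

The ingredients are classical. The stability of the value under a change of payoffs is the tool on which Shapley \cite{Shapley53} based the theory of stochastic games. In the form we use, it is a rearrangement of the two-term case of the splitting inequality of \cite{RST11}. The pointwise decomposition of the payoff and the symmetrization argument are from \cite{RST11}. Recursions for conditional values are central to \cite{RSS12}, and the idea of responding to a revealed strategy appears in Hart's proof of calibration \cite{Hart22}. The one-round minimax theorem we need is a case of the theorem of Kneser and Fan \cite{Kneser52,Fan53}. So that no work is left to a citation, we prove it by the nearest-point method \cite{vNM44}, with a potential of the kind used by Brown and von Neumann \cite{BvN50}.

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Sections~\ref{sec:examples} and~\ref{sec:highprob} specialize them. The general results are proved in the Appendix. Its first two proofs establish the Triplex Inequality, and the third supplies the minimax step.

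\section{The Setting}
\label{sec:setting}

We use the model of \cite{RST11}. The sets $\F$ and $\X$ of moves of the learner and the adversary lie in a separable metric space. The sets $\QD$ and $\PD$ of probability distributions on them are weakly compact. In round $t$ the learner selects $q_t\in\QD$, the adversary selects $x_t\in\X$, and $f_t$ is drawn from $q_t$.

We are given a payoff $\ell:\F\times\X\to\mathcal{H}$, where $\mathcal{H}$ is a subset of a separable Banach space $\mathcal{B}$, and a function $\B:\mathcal{H}^T\to\reals$. We are also given a set $\Phi_T$ of sequences $\bphi=(\phi_1,\ldots,\phi_T)$, in which each $\phi_t$ turns $\ell$ into another payoff $\ell_{\phi_t}$. With $z_t=(f_t,x_t)$, put
\[
L=\B\big(\ell(z_1),\ldots,\ell(z_T)\big),\qquad
L_\bphi=\B\big(\ell_{\phi_1}(z_1),\ldots,\ell_{\phi_T}(z_T)\big),\qquad
\Reg_T=\sup_{\bphi\in\Phi_T}\,(L-L_\bphi).
\]
For any real function $R$ of $z_{1:T}=(z_1,\ldots,z_T)$, define the \emph{conditional values}
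\[
v_T=R,\qquad v_{t-1}(z_{1:t-1})=\inf_{q_t}\,\sup_{x_t}\,\E_{f_t\sim q_t}v_t(z_{1:t}),
\]
and let $\Val(R)=v_0$. The value $\Val_T(\ell,\Phi_T)$ studied in \cite{RST11} is $\Val(\Reg_T)$.

\begin{definition}
The function $R$ satisfies the \emph{minimax condition} if, for every $t$ and $z_{1:t-1}$,
\begin{equation}
\label{eq:minimax}
v_{t-1}(z_{1:t-1})=\sup_{p_t}\,\inf_{q_t}\,\E_{f_t\sim q_t,\,x_t\sim p_t}v_t(z_{1:t}).
\end{equation}
\end{definition}

This is the exchange made in the first display of the original proof. It is not listed among the hypotheses in \cite{RST11}, but Section~\ref{sec:oneround} shows that the theorem can fail without it.

\subsection{Notation}

We write $m_t=(q_t,p_t)\in\QD\times\PD$, and $z_t\sim m_t$ means that $f_t\sim q_t$ and $x_t\sim p_t$ independently. The means of $L$ and $L_\bphi$ under independent draws $z'_t\sim m_t$ are
\[
\bar L(m_{1:T})=\E_{z'_{1:T}\sim m_{1:T}}L(z'_{1:T}),\qquad
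\bar L_\bphi(m_{1:T})=\E_{z'_{1:T}\sim m_{1:T}}L_\bphi(z'_{1:T}).
\]
For real functions $b(m_{1:T})$ and $d(m_{1:T},z_{1:T})$, let
\[
\W(b)=\sup_{p_1}\inf_{q_1}\cdots\sup_{p_T}\inf_{q_T}\,b,\qquad
\U(d)=\sup_{m_1}\E_{z_1\sim m_1}\cdots\,\sup_{m_T}\E_{z_T\sim m_T}d.
\]
The functional $\U$ is monotone and subadditive, because suprema and expectations are.

As in \cite{RST11}, the nested expressions are presumed to make sense: integrands are integrable and conditional values are finite. For Theorem~\ref{thm:main} this is needed only for the expressions in its statement. In any other occurrence of $\U$ in its proof, the expectations may be read as outer expectations, which are also monotone and subadditive.

\section{General Upper Bounds}
\label{sec:upper}

Once the notation is expanded, the three terms below are those of \cite[Theorem 1]{RST11}, in the same order.

\begin{theorem}[\textbf{Triplex Inequality}]
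\label{thm:main}
If $\Reg_T$ satisfies the minimax condition, then
\[
\Val_T(\ell,\Phi_T)\ \le\ \U\big(L-\bar L\big)
+\W\Big(\sup_{\bphi\in\Phi_T}(\bar L-\bar L_\bphi)\Big)
+\U\Big(\sup_{\bphi\in\Phi_T}(\bar L_\bphi-L_\bphi)\Big).
\]
In particular, this holds if $\Reg_T$ is bounded and lower semicontinuous in the learner's moves.
\end{theorem}

The theorem comes from the following comparison, in which $R$ and $b$ need not be related.

\begin{lemma}
\label{lem:compare}
If $R(z_{1:T})$ satisfies the minimax condition, then for every $b(m_{1:T})$,
\[
-\U(b-R)\ \le\ \Val(R)-\W(b)\ \le\ \U(R-b).
\]
\end{lemma}

The next lemma verifies the condition. Lower semicontinuity is also the assumption that Rakhlin, Sridharan and Tewari give for this purpose in their journal treatment of external regret \cite[Section 2]{RST15}.

\begin{lemma}
\label{lem:minimax}
Let $R$ be bounded. If $R$ is lower semicontinuous in $f_{1:T}$ for each fixed $x_{1:T}$, or if $\X$ is finite, then $R$ satisfies the minimax condition.
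\end{lemma}

\paragraph{Discussion of Theorem~\ref{thm:main}}
\begin{itemize}
\item The function $\B$ need not be convex, subadditive or smooth, and the class $\Phi_T$ is arbitrary. Compactness of $\PD$ is never used. Boundedness and compactness of $\QD$ enter only through Lemma~\ref{lem:minimax}.
\item Every case in which the original proof is valid is covered. It even suffices to assume only the end result of the exchange, namely
\[
\Val(R)=\sup_{p_1}\inf_{q_1}\E_{z_1\sim m_1}\cdots\,\sup_{p_T}\inf_{q_T}\E_{z_T\sim m_T}R .
\]
In that case take \eqref{eq:minimax} as the definition of $v_{t-1}$. Then $v_0=\Val(R)$ still holds, and the proofs are unchanged.
\item The choice of $b$ in Lemma~\ref{lem:compare} is free. A choice suited to the problem can improve the constants, as in Section~\ref{sec:blackwell}.
\end{itemize}

\section{Lower Bounds}
\label{sec:lower}

The general lower bound of \cite[Section 4]{RST11} requires an equalizing strategy for the adversary. The left half of Lemma~\ref{lem:compare} gives one that does not. For $G:\mathcal{B}^T\to\reals$, the sequential complexity of \cite{RST11} is
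\[
\Rad_T(\ell,\Phi_T,G)=\sup_{z_1}\E_{\epsilon_1}\cdots\,\sup_{z_T}\E_{\epsilon_T}\ \sup_{\bphi\in\Phi_T}
G\big(\epsilon_1\ell_{\phi_1}(z_1),\ldots,\epsilon_T\ell_{\phi_T}(z_T)\big),
\]
where the $\epsilon_t$ are independent uniform signs. Let $\mathcal{I}$ be the class whose only member leaves $\ell$ unchanged in every round.

\begin{theorem}
\label{thm:twosided}
Suppose that $\Reg_T$ satisfies the minimax condition, that $\B$ is defined on $\mathcal{B}^T$, and that $G\in\{\B,-\B\}$ is subadditive. Then
\[
\Big|\,\Val_T(\ell,\Phi_T)-\W\Big(\sup_{\bphi\in\Phi_T}(\bar L-\bar L_\bphi)\Big)\Big|
\ \le\ 2\Rad_T(\ell,\mathcal{I},G)+2\Rad_T(\ell,\Phi_T,G).
\]
\end{theorem}

The upper bound on $\Val_T$ is the combination of Theorems 1 and 2 of \cite{RST11}. The lower bound adds a converse: when both complexities tend to zero, the value tends to zero \emph{if and only if} the middle term does.

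\section{Examples and Comparison to Known Results}
\label{sec:examples}

\subsection{One-Round Games}
\label{sec:oneround}

Take $T=1$, a real payoff $\ell$, $\B(y)=y$, and a single transformation with $\ell_\phi=0$. The first and third terms vanish, and the Triplex Inequality reads
\[
\inf_q\sup_x\E_{f\sim q}\ell(f,x)\ \le\ \sup_p\inf_q\E_{f\sim q,\,x\sim p}\ell(f,x).
\]
This is the nontrivial half of \eqref{eq:minimax}. Any proof of the Triplex Inequality must therefore assume, quote or prove a minimax theorem.

Weak compactness alone does not provide one, as the classical game of naming the larger integer shows. Let $\F=\X=\{0,1,\frac12,\frac13,\ldots\}$. This set is compact, so $\QD$ and $\PD$ are weakly compact. Put $\nu(0)=0$, $\nu(1/n)=n$ and $\ell(f,x)=\mathbf{1}\{\nu(x)>\nu(f)\}$. Under any fixed distribution, the probability that $\nu\ge n$ tends to zero as $n\to\infty$. Hence the left side above is $1$ and the right side is $0$.

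\subsection{Blackwell's Approachability}
\label{sec:blackwell}

Let $S\subseteq\mathcal{B}$ be nonempty, closed and convex. In the approachability game \cite{Blackwell56} the performance measure is $\Reg_T=\dist\big(\frac1T\sum_t\ell(z_t),S\big)$. Write $\ell(m)=\ell(q,p)$ for the mean payoff under $m=(q,p)$, and let $\delta=\sup_p\inf_q\dist(\ell(q,p),S)$.

\begin{corollary}
If $\Reg_T$ satisfies the minimax condition, then
\[
|\Val(\Reg_T)-\delta|\ \le\ \U\Big(\Big\|\frac1T\sum_{t=1}^T\big(\ell(z_t)-\ell(m_t)\big)\Big\|\Big).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:compare} with $b=\dist\big(\frac1T\sum_t\ell(m_t),S\big)$. The distance to $S$ is $1$-Lipschitz, so $|\Reg_T-b|$ is at most the norm in the statement. It remains to check that $\W(b)=\delta$. The distance is convex, so answering each $p_t$ with a nearly optimal $q_t$ gives $\W(b)\le\delta$. If the adversary repeats a single $p$, then $b=\dist\big(\ell(\frac1T\sum_tq_t,p),S\big)\ge\inf_q\dist(\ell(q,p),S)$. Thus $\W(b)\ge\delta$.
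\end{proof}

A one-shot approachable game has $\delta=0$. The right side above is one of the two martingale terms that are bounded and added in \cite[Section 5.2]{RST11}, so the constant $4$ obtained there becomes $2$.

\section{High Probability Bounds}
\label{sec:highprob}

Suppose that $\B$ is defined at the mean payoffs, and put
\[
\hat L=\B\big(\ell(m_1),\ldots,\ell(m_T)\big),\qquad
\hat L_\bphi=\B\big(\ell_{\phi_1}(m_1),\ldots,\ell_{\phi_T}(m_T)\big).
\]

\begin{corollary}
\label{cor:general}
Let $\Gamma,\Lambda:\reals\to\reals$, with $\Gamma$ nondecreasing and $\Gamma(\alpha+\beta+\gamma)\le\Lambda(\alpha)+\Lambda(\beta)+\Lambda(\gamma)$ for all $\alpha,\beta,\gamma$. If $\Gamma(\Reg_T)$ satisfies the minimax condition, then
\[
\Val\big(\Gamma(\Reg_T)\big)\le
\U\Big(\Lambda(L-\hat L)\Big)
+\W\Big(\Lambda\big(\sup_\bphi(\hat L-\hat L_\bphi)\big)\Big)
+\U\Big(\Lambda\big(\sup_\bphi(\hat L_\bphi-L_\bphi)\big)\Big).
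\]
\end{corollary}

This is the General Triplex Inequality of \cite{RST11}. There $\U$ is written as a supremum over joint distributions, and monotonicity is used tacitly. The choice $\Gamma(y)=\mathbf{1}\{y>\theta\}$, $\Lambda(y)=\mathbf{1}\{y>\theta/3\}$ gives the in-probability version of \cite[Section 6]{RST11}. For this choice $\Gamma(\Reg_T)$ is bounded and inherits lower semicontinuity from $\Reg_T$, so Lemma~\ref{lem:minimax} applies to it whenever it applies to $\Reg_T$.

\begin{thebibliography}{99}

\bibitem{AABR09}
J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin.
A stochastic view of optimal regret through minimax duality.
In \emph{COLT}, 2009.

\bibitem{Blackwell56}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem{BvN50}
G.~W. Brown and J.~von Neumann.
Solutions of games by differential equations.
In \emph{Contributions to the Theory of Games}, Annals of Mathematics Studies 24, pages 73--79, 1950.

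\bibitem{BGMM26}
B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina.
The first-order oracle complexity of Lipschitz convex optimization in nondual settings.
arXiv:2609.20687, 2026.

\bibitem{Fan53}
K.~Fan.
Minimax theorems.
\emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{Hart22}
S.~Hart.
Calibrated forecasts: The minimax proof.
arXiv:2209.05863, 2022.

\bibitem{Kneser52}
H.~Kneser.
Sur un th\'eor\`eme fondamental de la th\'eorie des jeux.
\emph{C. R. Acad. Sci. Paris}, 234:2418--2420, 1952.

\bibitem{RSS12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and localize: From value to algorithms.
arXiv:1204.0870, 2012.

\bibitem{RST11}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
Online learning: Beyond regret.
arXiv:1011.3168, 2010; also in \emph{COLT}, 2011. Numbering refers to the arXiv version.

\bibitem{RST15}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
Online learning via sequential complexities.
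\emph{J. Mach. Learn. Res.}, 16:155--186, 2015.

\bibitem{Shapley53}
L.~S. Shapley.
Stochastic games.
\emph{Proc. Natl. Acad. Sci. USA}, 39:1095--1100, 1953.

\bibitem{vNM44}
J.~von Neumann and O.~Morgenstern.
\emph{Theory of Games and Economic Behavior}.
Princeton University Press, 1944.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $b=\sup_\bphi(\bar L-\bar L_\bphi)$. Since $L-L_\bphi=(L-\bar L)+(\bar L-\bar L_\bphi)+(\bar L_\bphi-L_\bphi)$,
\begin{equation}
\label{eq:pointwise}
\Reg_T-b\ \le\ (L-\bar L)+\sup_\bphi(\bar L_\bphi-L_\bphi).
\end{equation}
Lemma~\ref{lem:compare} gives $\Val(\Reg_T)\le\W(b)+\U(\Reg_T-b)$. The theorem follows because $\U$ is monotone and subadditive.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
Put $w_T=b$ and $w_{t-1}(m_{1:t-1})=\sup_{p_t}\inf_{q_t}w_t(m_{1:t})$, so that $w_0=\W(b)$. Any two functions $g,h$ of $(q,p)$ satisfy $g\le h+\sup(g-h)$, and therefore $\sup_p\inf_qg-\sup_p\inf_qh\le\sup(g-h)$. By \eqref{eq:minimax}, for all $z_{1:t-1}$ and $m_{1:t-1}$,
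\[
v_{t-1}-w_{t-1}
=\sup_{p_t}\inf_{q_t}\E_{z_t\sim m_t}v_t-\sup_{p_t}\inf_{q_t}w_t
\ \le\ \sup_{m_t}\E_{z_t\sim m_t}[\,v_t-w_t\,],
\]
since $w_t$ does not depend on $z_t$. Using this for $t=1,\ldots,T$ gives $v_0-w_0\le\U(R-b)$. Subtracting in the other order gives $w_0-v_0\le\U(b-R)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:minimax}}]
Suppose first that $R$ is lower semicontinuous (l.s.c.) in $f_{1:T}$. We check by backward induction that each $v_t$ is l.s.c.\ in $f_{1:t}$. For fixed $x_{1:t}$, the bounded l.s.c.\ function $v_t$ is an increasing limit of bounded Lipschitz functions $u_n$. Each $\E_{f_t\sim q}u_n$ is continuous in $(f_{1:t-1},q)$, so $\E_{f_t\sim q}v_t$ is l.s.c.\ in $(f_{1:t-1},q)$ by monotone convergence. Taking the supremum over $x_t$ and then the infimum over the compact set $\QD$ preserves lower semicontinuity, which completes the induction.

Now fix $z_{1:t-1}$ and put $g_x(q)=\E_{f\sim q}v_t(z_{1:t-1},(f,x))$, an affine l.s.c.\ function of $q$. In \eqref{eq:minimax} the inequality ``$\ge$'' holds because $\E_{x\sim p}g_x\le\sup_xg_x$. For the converse, take any $c<v_{t-1}=\inf_q\sup_xg_x(q)$. The open sets $\{g_x>c\}$ cover $\QD$, so those indexed by some finite set $\X_0\subseteq\X$ already do. Hence
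\[
\Psi(q)=\sum_{x\in\X_0}\big(g_x(q)-c\big)_+^2
\]
is positive and l.s.c.\ on $\QD$. Let $q^*$ minimize it, and let $p$ be the distribution on $\X_0$ with weights proportional to $(g_x(q^*)-c)_+$. For every $q$, the right derivative of $s\mapsto\Psi((1-s)q^*+sq)$ at $s=0$ is nonnegative. This derivative is a positive multiple of $\E_{x\sim p}[g_x(q)-g_x(q^*)]$. Therefore
\[
\E_{x\sim p}g_x(q)\ \ge\ \E_{x\sim p}g_x(q^*)\ >\ c\qquad\text{for all }q\in\QD,
\]
the last step holding because $p$ charges only points with $g_x(q^*)>c$. Letting $c\uparrow v_{t-1}$ proves \eqref{eq:minimax}.

If $\X$ is finite, semicontinuity is not needed. Run the second paragraph with $\QD$ replaced by the closure of $\{(g_x(q))_{x\in\X}:q\in\QD\}$, a compact convex subset of $\reals^\X$, and with $g_x$ replaced by the coordinate functions. Passing to the closure changes neither side of \eqref{eq:minimax}.
\end{proof}

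\begin{proof}[\textbf{Proof of Theorem~\ref{thm:twosided}}]
Interchanging barred and unbarred quantities in \eqref{eq:pointwise} gives
\[
b-\Reg_T\le(\bar L-L)+\sup_\bphi(L_\bphi-\bar L_\bphi).
\]
By this, \eqref{eq:pointwise} and Lemma~\ref{lem:compare}, it suffices to show for each sign $s\in\{\pm1\}$ that
\begin{equation}
\label{eq:sym}
\U\Big(\sup_{\bphi\in\Phi_T}s\,(\bar L_\bphi-L_\bphi)\Big)\le2\Rad_T(\ell,\Phi_T,G),
\end{equation}
and to apply the same bound with $\mathcal{I}$ in place of $\Phi_T$. We follow the symmetrization argument of \cite[Theorem 2]{RST11}.

Let $D_t^\bphi=\ell_{\phi_t}(z'_t)-\ell_{\phi_t}(z_t)$, and let $\sigma$ be the sign for which $s\B=\sigma G$. Subadditivity gives $s\,(L_\bphi(z'_{1:T})-L_\bphi(z_{1:T}))\le G(\sigma D_1^\bphi,\ldots,\sigma D_T^\bphi)$. Moving an expectation outside a supremum can only increase an expression. So the left side of \eqref{eq:sym} is at most
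\[
\sup_{m_1}\E_{z_1,z'_1\sim m_1}\cdots\,\sup_{m_T}\E_{z_T,z'_T\sim m_T}\ \sup_\bphi G(\sigma D_1^\bphi,\ldots,\sigma D_T^\bphi).
\]
The integrand of the $t$-th expectation depends on $(z_t,z'_t)$ only through the family $(D_t^\bphi)_\bphi$. This family changes sign when the i.i.d.\ variables $z_t,z'_t$ are swapped. For $t=T,\ldots,1$ we may therefore replace $\sigma$ in the $t$-th argument by a uniform sign $\epsilon_t$, and then bound the average over $z_t,z'_t$ by a supremum. The result is
\[
\sup_{z_1,z'_1}\E_{\epsilon_1}\cdots\,\sup_{z_T,z'_T}\E_{\epsilon_T}\ \sup_\bphi G(\epsilon_1D_1^\bphi,\ldots,\epsilon_TD_T^\bphi).
\]
Finally, $G\big((\epsilon_tD_t^\bphi)_t\big)\le G\big((\epsilon_t\ell_{\phi_t}(z'_t))_t\big)+G\big((-\epsilon_t\ell_{\phi_t}(z_t))_t\big)$. The nested suprema and expectations are subadditive, and each of the two summands contributes $\Rad_T(\ell,\Phi_T,G)$.
\end{proof}

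\begin{proof}[\textbf{Proof of Corollary~\ref{cor:general}}]
Inequality \eqref{eq:pointwise} uses no property of $\bar L$ or $\bar L_\bphi$, so it holds with hats in place of bars. Put $b'=\Lambda\big(\sup_\bphi(\hat L-\hat L_\bphi)\big)$. The assumptions on $\Gamma$ then give
\[
\Gamma(\Reg_T)-b'\ \le\ \Lambda(L-\hat L)+\Lambda\big(\sup_\bphi(\hat L_\bphi-L_\bphi)\big).
\]
Apply Lemma~\ref{lem:compare} to $\Gamma(\Reg_T)$ and $b'$, and use that $\U$ is monotone and subadditive.
\end{proof}

\end{document}
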